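# On the Weight-Space Coupling of Supervised and Self-Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised contrastive learning (CL) and negatives-only supervised contrastive learning (NSCL) have losses that differ by $O(1/C)$, where $C$ is the number of classes. Trained on the same mini-batches, their weights nevertheless drift apart, and the known bound on this drift is exponential in the training time. *Do the labels force the weights apart, or does the drift come from how the two runs are paired?*

We show that, for a long time, it comes from the pairing. For smooth encoders with nondegenerate gradient noise and batch size $B$, the two data streams can be coupled so that the weights stay within $\tilde O(\eta/\sqrt B)$ of each other for $T$ steps of size $\eta$, except with probability $O(\sqrt{BT}/C)$. Here $T$ may be any polynomial in $B$. The result holds for mini-batch SGD on nonconvex losses with no injected noise, and it yields CKA and RSA guarantees with no exponential factor. The horizon $C^2/B$ cannot be improved by any coupling. We also give an encoder for which shared mini-batches separate the weights within $\log_2 C$ steps, while our coupling keeps them together for $o(C)$ steps.

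## 1 Introduction

Contrastive learning trains an encoder to give high similarity to two views of one input and low similarity to views of different inputs. It uses no labels, yet its features often resemble supervised ones. Luthra, Yang and Galanti (2025) proposed an explanation. Deleting the same-class negatives from the CL loss gives a supervised loss, NSCL, and changes the value by only $O(1/C)$.

Luthra, Mishra and Galanti (2025) asked whether the two training trajectories are close as well. They compare runs that share their initialization, mini-batches and augmentations. They prove alignment for a surrogate dynamics that updates the similarity matrix directly. For SGD on the weights, their bound contains the factor $\exp(\beta\sum_t\eta_t)$, where $\beta$ is the smoothness of the loss. It becomes vacuous once $\sum_t\eta_t$ exceeds a multiple of $\log C$. The weights also separate in their experiments, and they conclude that coupling in parameter space is inherently unstable.

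Sharing the mini-batches, however, is only one way to pair two random runs. This suggests a different question:

> **Is a typical NSCL run, weight for weight, a typical CL run with another random seed? If so, for how long?**

A count of scales suggests an answer. Labels bias each gradient by about $1/C$, while sampling perturbs it by about $1/\sqrt B$. Over $T$ steps the bias adds up to $T/C$ and the noise to $\sqrt{T/B}$, so the noise should hide the labels until $T\approx C^2/B$. For additive Gaussian noise, Girsanov's theorem makes this precise. Mini-batch noise depends on the weights and can have finite support, in which case a single exact gradient can reveal that a negative was deleted. Unstable dynamics might also amplify any approximation error exponentially. We prove that the count is nevertheless correct.

**Our contributions.**

- **Weight-space coupling without an exponential factor.** The seeds can be paired so that the SGD iterates of CL and NSCL stay within about one step of gradient noise, with failure probability $O(\sqrt{BT}/C)$ (Thm. 1). This gives CKA and RSA bounds for the trained encoders (Cor. 1).
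- **A criterion for the noise assumption.** The assumption holds whenever every direction in weight space changes the similarity of some positive pairs (Prop. 1).
- **Matching limits.** No coupling extends the horizon beyond $C^2/B$ in general (Thm. 2). Under the same assumptions, shared seeds can fail in logarithmic time (Thm. 3).

## 2 Related Work

The two papers above are the closest work, and we use their losses and alignment metrics. Grigg et al. (2021) compare supervised and self-supervised representations empirically. Summers and Dinneen (2021) and Kwok et al. (2025) observe that tiny perturbations separate runs with identical data order. Ahn et al. (2022) study the limits of reproducibility in convex optimization.

Bounds for shared seeds follow the stability analysis of Hardt, Recht and Singer (2016). When Gaussian noise is injected, comparing laws avoids the exponential factor and gives square-root growth in time (Mou et al., 2018). This is the model for our result. Neu et al. (2021) analyze plain SGD with auxiliary Gaussian perturbations that accumulate along the run. We also use auxiliary noise, but ours does not accumulate. Other couplings give long-time bounds for diffusions with different drifts (Eberle and Zimmer, 2019) and for SGD-like chains (Cheng et al., 2020), under contractivity at large distances. We assume neither Gaussian noise nor contractivity, and the step size need not tend to zero.

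Two ideas in the proof are borrowed. Our integration by parts is a form of Stein's method for functions of independent variables (Chatterjee, 2008). Bounding a derivative of a transition operator by a lower-order norm plus a small higher-order term follows the asymptotic strong Feller estimates of Hairer and Mattingly (2006).

## 3 Problem Setup

A sample $\omega=(x,x',y)$ consists of two views and a label. Its law, on a standard Borel space, is arbitrary except that $y$ is uniform on $[C]$, with $C\ge2$. This includes sampling with replacement from a class-balanced dataset, with any augmentations. A batch consists of $B\ge2$ independent samples.

The encoder $f_w$ has weights $w\in\mathbb R^p$, and $s_w(u,v)\in[-1,1]$ is the cosine similarity of $f_w(u)$ and $f_w(v)$. For a mask $m$ and a temperature $\tau>0$, the batch loss is

$$
\ell(w)=\frac1B\sum_{i=1}^B\Big[-\frac{s_w(x_i,x_i')}{\tau}+\log\sum_{j\ne i}m_{ij}\big(e^{s_w(x_i,x_j)/\tau}+e^{s_w(x_i,x_j')/\tau}\big)\Big].
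$$

The loss $\ell^{\rm CL}$ has $m_{ij}=1$, and $\ell^{\rm NSCL}$ has $m_{ij}=\mathbf 1\{y_i\ne y_j\}$. The logarithm is dropped if every term is masked. Thus CL is the decoupled loss used in the experiments of Luthra, Mishra and Galanti. A remark in App. A.4 covers the version with the positive in the denominator.

Both runs start at the same $w_0$ and follow $w_{t+1}=w_t-\eta_t\nabla\ell(w_t)$, with a fresh batch at each step. The step sizes satisfy $0<\eta_t\le\bar\eta$ and $1/4\le\eta_{t+1}/\eta_t\le4$. We put $\eta_T=\eta_{T-1}$ and
$$\sigma_t=\eta_t/\sqrt B .$$

**Seeds and couplings.** A *seed* is a sequence of $T$ independent batches. A *coupling* is a joint law of two seeds, one for each run. Under any coupling, each run by itself is ordinary SGD. Shared randomness is the coupling in which the two seeds are equal.

**Assumptions.** Fix an integer $A\ge1$ and put $k=16A+16$. Fix a closed region $\Omega\subseteq\mathbb R^p$ containing $w_0$, and let $\Omega^+$ be its closed $R$-neighborhood for some $R>0$.

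**Assumption 1 (Smoothness).** For all inputs $u,v$, the derivatives of $w\mapsto s_w(u,v)$ of orders $1,\dots,k+1$ are continuous and bounded by $G$ on $\Omega^+$.

**Assumption 2 (Gradient noise).** There is $\gamma>0$ such that $B\cdot\mathrm{Cov}\big(\nabla\ell^{\rm CL}(w)\big)\succeq\gamma I$ for all $w\in\Omega^+$.

Unless stated otherwise, $K$, $c$ and the constants in $O(\cdot)$ depend only on $p,\tau,G,\gamma,R,\bar\eta$ and $A$. They do not depend on $B$, $C$ or $T$.

## 4 Theory

### 4.1 Coupling in Parameter Space

The *noisy record* of a run is the sequence $o_t=w_t+\sigma_t\zeta_t$ for $0\le t\le T$, where the $\zeta_t$ are independent standard Gaussian vectors. This noise never enters training.

**Theorem 1 (Parameter-space coupling).** *Suppose that Assumptions 1–2 hold and $T\le B^A$.*

*(a) There is a coupling of the seeds with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta-K\sqrt{BT}/C$,*
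$$
\|w_t^{\rm CL}-w_t^{\rm NSCL}\|\le\epsilon_t:=\frac{2\eta_t}{\sqrt B}\Big(\sqrt p+\sqrt{2\log(2T/\delta)}\Big)
$$
*simultaneously for all $t\le T$ up to which both runs have stayed in $\Omega$.*

*(b) The total variation distance between the laws of the two noisy records is at most $K\sqrt{BT}/C$, plus the probabilities that the two runs leave $\Omega$ by time $T$.*

Curvature and step size affect the constant $K$, but they do not compound over time. The dynamics may be chaotic. If $B\ge C^a$ for some $a>0$, then taking $A\ge2/a$ covers the whole range $T\le C^2/B$. For comparison, the first same-class pair appears in a batch after about $1+C/B^2$ steps.

**From weights to CKA and RSA.** Let $\Sigma_t^{\rm CL}$ and $\Sigma_t^{\rm NSCL}$ be the similarity matrices of $N$ reference inputs, and let $H=I-\mathbf 1\mathbf 1^\top/N$. Linear CKA is the Frobenius cosine between $H\Sigma_t^{\rm CL}H$ and $H\Sigma_t^{\rm NSCL}H$. RSA is the Pearson correlation of the off-diagonal entries of the two similarity matrices. Let $\varsigma_t$ be the standard deviation of those entries for CL.

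**Corollary 1 (CKA and RSA lower bounds).** *On the event and at the times of Thm. 1(a), whenever $\epsilon_t\le R$ and the metrics are defined,*
$$
\mathrm{CKA}_t\ge1-\frac{2N^2G^2\epsilon_t^2}{\|H\Sigma_t^{\rm CL}H\|_F^2},
\qquad
\mathrm{RSA}_t\ge1-\frac{2G^2\epsilon_t^2}{\varsigma_t^2}.
$$

Both metrics are therefore $1-O(\eta_t^2\log(2T/\delta)/B)$ as long as $\|H\Sigma_t^{\rm CL}H\|_F/N$ and $\varsigma_t$ stay bounded below.

**When the noise assumption holds.** The noise from the positive pairs cannot be cancelled by the negatives. As a result, Assumption 2 follows from a non-redundancy condition on the parameters.

**Proposition 1 (Nondegenerate noise).** *Let the two views be conditionally i.i.d. augmentations of one image, taking values in a Euclidean space. Suppose that Assumption 1 holds, $\Omega$ is compact, and $\nabla s_w$ is continuous in the inputs. Suppose also that for all $w\in\Omega^+$ and $v\ne0$, a positive pair has $v\cdot\nabla s_w(x,x')\ne0$ with positive probability. Then Assumption 2 holds for all large $B$, with $\gamma$ independent of $B$ and of the labels.*

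**Proof idea.** We delete each same-class negative with probability $\lambda$, which interpolates between CL and NSCL. For a test $F\in[0,1]$ of the record, let $V_t(w)$ be its expected value given $w_t=w$ and the earlier record. The effect of the labels on $\mathbb EF$ is at most about $(\sqrt B/C)\sum_t\sigma_t\,\mathbb E|\nabla V_t(w_t)|$.

The chain rule would bound $\nabla V_t$ exponentially. We instead integrate by parts against the mini-batch noise, which bounds $\sigma_t|\nabla V_t|$ by the conditional standard deviation of the next value. Since $V_t(w_t)$ is a bounded martingale, these variances sum to $O(1)$. Cauchy–Schwarz then gives $\sqrt{BT}/C$.

The integration by parts is only approximate, and its error involves one more derivative (Lems. 2–3). We close this hierarchy by smoothing slightly at every step. We show that the smoothing changes $V_t$ by only a large negative power of $B$ (Lems. 4–5).

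### 4.2 Limits of Coupling

The horizon $C^2/B$ is attained by every encoder that responds to the labels, provided the step size is small. Some encoders attain it at every fixed step size.

**Theorem 2 (The horizon is optimal).** *Let the step size be a constant $\eta$.*

*(a) Suppose that Assumption 1 holds, $T\le B^A$, and*
$$\|\mathbb E\nabla\ell^{\rm CL}(w_0)-\mathbb E\nabla\ell^{\rm NSCL}(w_0)\|\ge\kappa/C$$
*for some $\kappa>0$. There are $c,K$, now also depending on $\kappa$, such that if $\eta T\le c$, then every coupling satisfies*
$$
\mathbb P\Big(\|w_T^{\rm CL}-w_T^{\rm NSCL}\|\ge\frac{\kappa\eta T}{4C}\Big)\ge1-\frac{KC^2}{BT}.
$$

*(b) Fix any $\eta>0$, and let $B$, $C/B$ and $BT/C^2$ tend to infinity. There are datasets and encoders satisfying Assumptions 1–2 on $\Omega=\mathbb R$, with fixed constants, such that under every coupling*
$$|w_T^{\rm CL}-w_T^{\rm NSCL}|\ge cT/C\to\infty$$
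*with probability tending to one.*

For $T=MC^2/B$, the gap in (a) equals $(\kappa/4)\sqrt{MT}\,\sigma_T$. For large $M$ this exceeds the tolerance $\epsilon_T$.

**Theorem 3 (Shared seeds can fail in logarithmic time).** *Let $B=C$ be large. There are datasets and encoders satisfying Assumptions 1–2 on $\Omega=\mathbb R$, with fixed constants and a fixed step size, for which the following holds. With shared seeds and a common $w_0$ uniform on a fixed interval, there is a step $n\le\log_2C$ at which $|w_n^{\rm CL}-w_n^{\rm NSCL}|\ge c$ with probability at least $0.9$.*

For the same problem and each $w_0$, Thm. 1 keeps the weights within $O(\sqrt{\log C/C})$ for any $T=o(C)$ steps, with probability tending to one. So exponential divergence does occur under shared seeds, and changing the coupling removes it.

**Proof idea.** In Thm. 2, the two final iterates concentrate around different points, so no coupling can bring them together. In part (b), weight-dependent noise turns a periodic label bias into a steady drift. In Thm. 3, the labels act only in the first step, and the mean update then doubles small errors.

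## 5 Conclusions, Limitations and Future Work

**Conclusions.** Under our assumptions, and for $T\ll C^2/B$, training with NSCL has nearly the same effect on the whole weight trajectory as redrawing the seed of CL. A large weight gap under shared seeds therefore does not by itself show that the two methods produce different distributions of models.

**Limitations.** The coupling is an existence statement and may depend on the labels and on the entire run. It does not improve the bounds for shared seeds. We treat plain SGD and smooth encoders, which excludes ReLU. Assumption 2 excludes exact continuous symmetries, such as rescaling or rotating a trainable last layer. The constants depend on $p$ and $\gamma$, so the theorem gives the scaling in $B$, $C$ and $T$, not a numerical certificate for large networks. We report no experiments.

**Future directions.** It would be useful to (i) allow redundant parameters and measure closeness only in similarity space, (ii) treat momentum, and (iii) find an efficient online construction of the coupling.

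## A Technical Tools and Proofs

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_2$ for the $L^2$ norm of a random quantity, and $\mathrm{sd}$ for standard deviation. We use the Efron–Stein inequality: if $Y$ is a function of independent variables and $\mathbb E_i$ averages over the $i$-th one, then $\mathrm{Var}\,Y\le\sum_i\mathbb E|Y-\mathbb E_iY|^2$.

### A.1 The interpolating chain

Fix $\lambda\in[0,1]$. With each batch, draw independent Bernoulli($\lambda$) switches $b_{ij}$ for $i\neq j$, and use the mask $m_{ij}=1-b_{ij}\mathbf 1\{y_i=y_j\}$. Let $Z_i$ be the sum inside the logarithm for anchor $i$, divided by $B$. We make two modifications so that all bounds hold everywhere.

First, let $\Lambda$ be smooth, compactly supported, and equal to $\log$ near $[e^{-1/\tau}/2,\,2e^{1/\tau}]$. Put
$$\tilde\ell=\frac1B\sum_i\big[-s_w(x_i,x_i')/\tau+\Lambda(Z_i)\big].$$
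Then $\nabla\tilde\ell=\nabla\ell$ if every anchor has at least $B/4$ unmasked partners. This always holds for CL. For NSCL, failure requires a pair with $y_i=y_j$ and more than $3B/4-2$ further samples of that class. By Hoeffding's inequality, the probability of a failure in $T$ steps is at most
$$KTB^2e^{-cB}/C. \tag{1}$$

Second, take a smooth cutoff $\chi:\mathbb R^p\to[0,1]$ that equals $1$ within distance $R/3$ of $\Omega$ and vanishes beyond distance $2R/3$. Mollifying an indicator gives such a $\chi$ with derivatives up to order $k$ bounded by $K$. Append an independent uniform $\xi_i\in\{\pm1\}^p$ to each $\omega_i$, and define
$$
g(w)=\chi(w)\nabla\tilde\ell(w)+(1-\chi(w))\frac1B\sum_i\xi_i,\qquad X_t(w)=w-\eta_tg(w).
$$

The *$\lambda$-chain* is $w_{t+1}=X_t(w_t)$, with fresh randomness at each step. Outside the event in (1), the $0$-chain is the CL run and the $1$-chain is the NSCL run, for as long as they remain in $\{\chi=1\}$.

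**Lemma 1 (Bounded differences).** *The derivatives of $g$ of orders $0,\dots,k$ are bounded by $K$. Moreover:*

1. *Changing one $\omega_i$ changes $g$ and $\nabla g$ by at most $K/B$.*
2. *For $i\ne j$, every mixed second difference of $g$ in $(\omega_i,\omega_j)$ is at most $K/B^2$.*
3. *Flipping $b_{ij}$ changes $g$ and $\nabla g$ by at most $K\mathbf 1\{y_i=y_j\}/B^2$.*

*Proof.* Each $w$-derivative of $\Lambda(Z_l)$ is a fixed smooth function of the bounded vector $(Z_l,\nabla Z_l,\dots)$. Given $\omega_l$ and the switches, this vector is a sum over $i\ne l$ of terms of size $O(1/B)$, each depending on one $\omega_i$.

Changing $\omega_i$ therefore changes summand $l$ by $O(1/B)$ if $l\ne i$, and by $O(1)$ if $l=i$. The mixed difference of summand $l$ is $O(1/B^2)$ if $l\notin\{i,j\}$, and $O(1/B)$ otherwise. Flipping $b_{ij}$ affects only summand $i$, by $O(1/B)$, and only if $y_i=y_j$. Averaging over $l$ gives the claims. The cutoff and the terms $\xi_i/B$ preserve them. ∎

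In A.2–A.4 we assume that $B\ge B_0$ and $\sqrt B/C\le c_0$, for a large constant $B_0$ and a small constant $c_0\le1$. This loses nothing in Thm. 1. If $\sqrt B/C>c_0$, the theorem is vacuous for large $K$. If $B<B_0$, shared seeds give identical runs except with probability $TB^2/C\le K/C$.

Put $\nu=B^{-1/8}$. By the choice of $k$,
$$T^2B^2\nu^k\le1. \tag{2}$$
For a function $U$ of the weights at time $t$, write
$$DU=\sigma_t\nabla U,\qquad U^*(w)=\sup_{|u|\le\nu^2\sigma_t}|U(w+u)|.$$
Consecutive $\sigma_t$ differ by a factor of at most $4$, so changing the time index of $D$ by one costs only a constant. A displacement of size $O(\eta_t/B)=O(\nu^4\sigma_t)$ lies within the radius $\nu^2\sigma_{t+1}$.

### A.2 Integration by parts against mini-batch noise

**Lemma 2 (Approximate integration by parts).** *Fix $w$ and let $X=X_t(w)$. For every bounded $U$ with two bounded continuous derivatives,*
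$$
|\mathbb E\,DU(X)|\le K\Big(\mathrm{sd}\,U(X)+\nu^2\|DU(X)\|_2+\nu^2\|(D^2U)^*(X)\|_2\Big).
$$

*Proof.* Let $\mathbb E_i$ average over $\omega_i$, and define
$$\psi_i=B\big(\mathbb E[g\mid\omega_i]-\mathbb Eg\big),\qquad r_i=B(g-\mathbb E_ig)-\psi_i.$$
The $\psi_i$ are i.i.d., centered and bounded. The $r_i$ are bounded, and $\mathbb E[r_i\mid\omega_i]=0$.

Apply Efron–Stein to $r_i$ conditionally on $\omega_i$, using Lem. 1. The other samples, and the switches that involve $i$, contribute $O(1/B)$ in total. Each remaining switch contributes $O(1/(B^2C))$ in expectation. Hence
$$\mathbb E|r_i|^2\le K(1/B+1/C)\le K\nu^4. \tag{3}$$

We next show that $\Gamma=\mathbb E\psi_1\psi_1^\top\succeq cI$. Let $g^0$ be $g$ with all switches off. By Assumption 2,
$$B\,\mathrm{Cov}(g^0)\succeq\big(\chi^2\gamma+(1-\chi)^2\big)I\succeq\tfrac12\min(\gamma,1)I.$$
The number of ordered same-class pairs has mean at most $B^2/C$. Its variance is at most $2B^2/C$, because the indicators of distinct unordered pairs are pairwise independent. Lem. 1 then gives
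$$B\,\mathbb E|g-g^0|^2\le K\big(B/C^2+1/(BC)\big).$$
For small $c_0$ and large $B_0$, it follows that $B\,\mathrm{Cov}(g)\succeq cI$. For a unit vector $v$, Efron–Stein and (3) give $B\,\mathrm{Var}(v\cdot g)\le v^\top\Gamma v+K\nu^4$. So $\Gamma\succeq cI$ after decreasing $c$.

Since $\mathbb E_iX$ does not depend on $\omega_i$, we have $\mathbb E[\psi_iU(\mathbb E_iX)]=0$. Also,
$$\mathbb E_iX=X+(\eta_t/B)(\psi_i+r_i).$$
Expand $U$ around $X$, sum over $i$, and divide by $\sqrt B$:
$$
0=\mathbb E[S\,U(X)]+\sigma_t\,\mathbb E[\Theta\nabla U(X)]+O\big(B^{-1/2}\,\mathbb E(D^2U)^*(X)\big),
$$
where $S=B^{-1/2}\sum_i\psi_i$ and $\Theta=B^{-1}\sum_i\psi_i(\psi_i+r_i)^\top$.

The first term is at most $K\,\mathrm{sd}\,U(X)$, because $S$ is centered with bounded variance. By (3) and the independence of the $\psi_i$, we have $\|\Theta-\Gamma\|_2\le K\nu^2$. Replace $\Theta$ by $\Gamma$ using Cauchy–Schwarz, and multiply by $\Gamma^{-1}$. ∎

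For a function $U(w;o_0,\dots,o_t)$, define
$$(P_tU)(w;o_{<t})=\mathbb E\,U\big(X_t(w);\,o_{<t},\,w+\sigma_t\zeta_t\big).$$
Derivatives and stars always act on the weight argument only.

**Lemma 3 (One-step smoothing).** *Let $U$ be bounded and measurable, with $k+1$ bounded continuous derivatives in $w$. For $1\le j\le k$,*
$$
|D^jP_tU(w)|\le K\Big(\mathrm{sd}\,U+\sum_{1\le i<j}\|(D^iU)^*\|_2+\nu^2\sum_{1\le i\le j+1}\|(D^iU)^*\|_2\Big),
$$
*where the functions on the right are evaluated at $(X_t(w);o_{<t},w+\sigma_t\zeta_t)$.*

*Proof.* First fix the last record entry $o$, and let $\bar U(w;o)=\mathbb E\,U(X_t(w);o)$. Put $J=I-\eta_t\nabla g$. By the chain rule,
$$\nabla^j(U\circ X_t)=\nabla^jU(X_t)[J,\dots,J]+O\Big(\sum_{1\le i<j}|\nabla^iU(X_t)|\Big).$$
The matrix $J$ is bounded, and Efron–Stein gives $\|J-\mathbb EJ\|_2\le KB^{-1/2}$. Multiply by $\sigma_t^j$, take expectations, and replace $J$ by $\mathbb EJ$. Since $\sigma_t\le\bar\eta$,
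$$|D^j\bar U|\le K\Big(|\mathbb E\,D^jU|+\nu^2\|D^jU\|_2+\sum_{1\le i<j}\|D^iU\|_2\Big).$$
Applying Lem. 2 to the entries of $D^{j-1}U$ gives the stated bound for $D^j\bar U(w;o)$, with all moments taken at fixed $o$.

Now $P_tU(w)=\int\varphi(o-w)\bar U(w;o)\,do$, where $\varphi$ is the density of $\sigma_t\zeta_t$. By Leibniz's rule, each entry of $D^jP_tU$ is a bounded number of terms
$$\mathbb E\big[\mathrm{He}(\zeta_t)\,(D^i\bar U)(w;w+\sigma_t\zeta_t)\big],\qquad 0\le i\le j,$$
where $\mathrm{He}$ is a Hermite polynomial of degree $j-i$. For $i=0$ the polynomial is centered, so the term is at most $K\,\mathrm{sd}\,U$. For $i\ge1$, use Cauchy–Schwarz, the bound at fixed $o$, and $\mathbb E\,\mathrm{Var}(U\mid o)\le\mathrm{Var}\,U$. ∎

### A.3 Regularity of value functions

Fix a measurable test $F(o_0,\dots,o_T)\in[0,1]$. Its value functions for the $\lambda$-chain are
$$V_T(w;o_{<T})=\mathbb EF(o_{<T},w+\sigma_T\zeta_T),\qquad V_t=P_tV_{t+1}.$$
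Gaussian smoothing gives $\|D^jV_T\|_\infty\le K$ for $j\le k+1$.

Fix a smooth, compactly supported signed kernel on $\mathbb R^p$ with integral one and vanishing moments of orders $1,\dots,k$. Let $\Pi_t$ be convolution in $w$ with this kernel, rescaled to width $\nu\sigma_t$. For $0\le j\le k$, Young's inequality and Taylor's theorem give
$$
\begin{gathered}
\|D^j\Pi_tW\|_\infty\le K\|D^jW\|_\infty,\qquad
\|D^{j+1}\Pi_tW\|_\infty\le K\nu^{-1}\|D^jW\|_\infty,\\
\|D^j(\Pi_tW-W)\|_\infty\le K\nu^{k-j}\|D^kW\|_\infty.
\end{gathered}\tag{4}
$$
Define the smoothed value functions by
$$U_T=V_T,\qquad W_t=P_tU_{t+1},\qquad U_t=\Pi_tW_t.$$

**Lemma 4 (Uniform regularity).** *For all $t<T$ and $1\le j\le k$,*
$$\|D^jW_t\|_\infty\le K,\qquad \|U_t-V_t\|_\infty\le KT\nu^k\le1.$$

*Proof.* We prove by backward induction on $t$ that
$$\|D^jW_t\|_\infty\le M_j,\qquad \|U_t-V_t\|_\infty\le KM_k(T-t)\nu^k,$$
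for constants $M_j\ge1$ chosen below. By (2), the second bound is at most $1$ once $B_0$ is large.

The hypothesis at time $t+1$, together with (4), gives for $1\le j\le k$
$$\|U_{t+1}\|_\infty\le2,\qquad\|D^jU_{t+1}\|_\infty\le KM_j,\qquad\|D^{j+1}U_{t+1}\|_\infty\le KM_j/\nu.$$
These bounds hold directly when $t+1=T$. Lem. 3 now yields
$$\|D^jW_t\|_\infty\le K_1\Big(1+\sum_{1\le i<j}M_i\Big)+K_1\nu M_j,$$
where $K_1\ge1$ does not depend on the $M_i$. Choose $M_j=2K_1(1+\sum_{1\le i<j}M_i)$, and take $B_0$ large enough that $K_1\nu\le1/2$. This proves the first bound.

For the second, $P_t$ does not increase the supremum norm. Hence (4) gives
$$\|U_t-V_t\|_\infty\le KM_k\nu^k+\|U_{t+1}-V_{t+1}\|_\infty.\qquad∎$$

**Lemma 5 (Summable sensitivity).** *Along the $\lambda$-chain and its record,*
$$\sum_{t=1}^T\mathbb E\big[(DU_t)^*(w_t;o_{<t})^2\big]\le K.$$

*Proof.* Let $Y_t=U_t(w_t;o_{<t})$, and let $\mathcal F_t$ be generated by $w_{\le t}$ and $o_{<t}$. By Lem. 4 and (4), $|Y_t|\le2$ and
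$$\mathbb E[Y_{t+1}\mid\mathcal F_t]=W_t(w_t;o_{<t})=Y_t+O(\nu^k).$$
Therefore
$$\sum_{t<T}\mathbb E\,\mathrm{Var}(Y_{t+1}\mid\mathcal F_t)=\mathbb EY_T^2-\mathbb EY_0^2+O(T\nu^k)\le K. \tag{5}$$

For $1\le j\le k$, put
$$a_j=\Big(\sum_{t=1}^T\mathbb E\big[(D^jU_t)^*(w_t;o_{<t})^2\big]\Big)^{1/2}.$$
Lem. 4 gives $a_j\le K\sqrt T$. For $j<k$ and $t<T$, the mean value theorem and (4) give
$$(D^jU_t)^*\le|D^jW_t|+K\nu^{k-j}+K\nu^2(D^{j+1}U_t)^*.$$
Bound $|D^jW_t|$ by Lem. 3, conditionally on $\mathcal F_t$. Then take the $L^2$ norm over both $t$ and the randomness, and use (5). The term $t=T$ contributes $O(1)$. We obtain
$$a_j\le K\Big(1+\sum_{1\le i<j}a_i\Big)+K\nu^2(a_j+a_{j+1})+K\sqrt T\nu^{k-j}. \tag{6}$$

We claim that
$$a_j\le K\Big(1+\sum_{1\le i<j}a_i\Big)+K\sqrt T\nu^{k-j}\qquad(1\le j\le k).$$
This holds for $j=k$. If it holds for $j+1$, substitute it into (6) and absorb the resulting term $K\nu^2a_j$ into the left side. This proves it for $j$. There are only $k$ such steps, so one large $B_0$ suffices. At $j=1$ we get $a_1\le K+K\sqrt T\nu^{k-1}\le K$ by (2). ∎

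### A.4 Proof of Theorem 1

The expectation $\mathbb E_\lambda F$ is a polynomial in $\lambda$. Differentiating one switch at a time gives
$$
\frac{d}{d\lambda}\mathbb E_\lambda F=\sum_{t<T}\sum_{i\ne j}\mathbb E\big[V_{t+1}(X^{1}_{t,ij};o_{\le t})-V_{t+1}(X^{0}_{t,ij};o_{\le t})\big],
$$
where $X^b_{t,ij}$ is the update of $w_t$ with $b_{ij}$ set to $b$.

The two updates coincide unless $y_i=y_j$, which has probability $1/C$. By Lem. 4 and (2), replacing every $V_{t+1}$ by $U_{t+1}$ changes the sum by at most $KT^2B^2\nu^k/C\le K/C$.

Fix $t,i,j$. Let $\hat X$ be the update of $w_t$ with the original switches and with $\omega_i$ replaced by an independent copy. By Lem. 1, the points $X^0_{t,ij}$ and $X^1_{t,ij}$ lie within $K\eta_t/B$ of $\hat X$ and within $K\eta_t/B^2$ of each other. Hence
$$
\big|U_{t+1}(X^1_{t,ij};o_{\le t})-U_{t+1}(X^0_{t,ij};o_{\le t})\big|\le\mathbf 1\{y_i=y_j\}\,\frac{K\sqrt B}{B^2}\,(DU_{t+1})^*(\hat X;o_{\le t}).
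$$
The label $y_i$ is uniform and independent of $(y_j,\hat X,o_{\le t})$. Also, $(\hat X,o_{\le t})$ has the law of $(w_{t+1},o_{\le t})$. Summing, and using Cauchy–Schwarz with Lem. 5,
$$
\Big|\frac{d}{d\lambda}\mathbb E_\lambda F\Big|\le\frac{K\sqrt B}{C}\sum_{t=1}^T\mathbb E(DU_t)^*(w_t;o_{<t})+\frac KC\le\frac{K\sqrt{BT}}C.
$$
This bound is uniform in $\lambda$ and $F$. So the records of the $0$-chain and the $1$-chain are within $K\sqrt{BT}/C$ in total variation. The probability in (1) is at most $K/C$, and part (b) follows.

For part (a), couple the two records maximally. Then draw each chain's seed and auxiliary variables from their conditional law given its record. Each seed has its correct marginal law. If the records agree, the chains differ at time $t$ by at most $\sigma_t(|\zeta_t|+|\zeta_t'|)$. Gaussian concentration gives
$$\mathbb P\Big(|\zeta_t|>\sqrt p+\sqrt{2\log(2T/\delta)}\Big)\le\frac{\delta}{2T}.$$
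A union bound over both chains and $1\le t\le T$, together with (1), finishes the proof. ∎

**Remark (Positive in the denominator).** If the CL denominator also contains $e^{s_w(x_i,x_i')/\tau}$, give this term its own switch $b_{ii}$. There are $B$ new switches, each with effect $O(B^{-2})$, so the estimates in Lems. 2–5 are unchanged. They act regardless of the labels, and the bound $K\sqrt{BT}/C$ becomes $K\sqrt{BT}\,(1/C+1/B)$.

### A.5 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The segment between the two weight vectors lies in $\Omega^+$, so corresponding similarities differ by at most $G\epsilon_t$. For nonzero vectors $a,b$, we have $\big|a/|a|-b/|b|\big|\le2|a-b|/|a|$. Hence their cosine is at least $1-2|a-b|^2/|a|^2$. Apply this to the centered matrices and to the centered vectors of off-diagonal entries. Centering is an orthogonal projection, so it does not increase distances. ∎

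*Proof of Proposition 1.* Fix $w\in\Omega^+$ and a unit vector $v$. The function $h=v\cdot\nabla s_w$ is symmetric, and $h(u,u)=0$. Draw four conditionally i.i.d. views of one image, and put
$$\square h=h(u_1,u_3)-h(u_1,u_4)-h(u_2,u_3)+h(u_2,u_4).$$

Suppose that $\square h=0$ almost surely. By continuity, for almost every image it then vanishes at all quadruples in the support of the augmentation law. Taking $u_3=u_1$ and $u_4=u_2$ gives $h(u_1,u_2)=0$, contrary to the hypothesis. So $\|\square h\|_2>0$. By compactness, $\|\square h\|_2\ge c_1>0$ uniformly in $(w,v)$.

Let $\Phi(x,x')=B\,\mathbb E[v\cdot\nabla\ell^{\rm CL}\mid x_1=x,\,x_1'=x']$. The centered projections onto different samples are orthogonal, so
$$B\,\mathrm{Var}(v\cdot\nabla\ell^{\rm CL})\ge\mathrm{Var}\,\Phi\ge\|\square\Phi\|_2^2/16.$$
The sum $Z_1$ does not involve $x_1'$. Every other $Z_l$ depends additively on $x_1$ and $x_1'$, through terms of size $O(1/B)$. As in Lem. 1, this gives $\square\Phi=-\square h/\tau+O(1/B)$. Thus $\gamma=c_1^2/(64\tau^2)$ works for all large $B$. ∎

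### A.6 Proofs of Theorems 2 and 3

*Proof of Theorem 2(a).* We may assume that $B$ is large, since otherwise $T$ is bounded and the claim is vacuous. For small $c$, both runs stay in $\{\chi=1\}$. The probability in (1) is at most $KC^2/(BT)$. So it suffices to treat the $0$-chain and the $1$-chain.

Let $\mu_0$ and $\mu_1$ be their mean gradient fields. By Lem. 1, both are bounded and $K$-Lipschitz, and $\mu_0-\mu_1$ and its derivative are $O(1/C)$. By (1) with $T=1$, we have $|(\mu_0-\mu_1)(w_0)|\ge3\kappa/(4C)$.

For $\lambda\in\{0,1\}$, let $\bar w^\lambda_{t+1}=\bar w^\lambda_t-\eta\mu_\lambda(\bar w_t^\lambda)$, started at $w_0$. When $\eta T\le1$, Grönwall's inequality gives $|\bar w^0_t-\bar w^1_t|\le K\eta t/C$. Consequently,
$$\bar w^0_T-\bar w^1_T=-\eta T\big[(\mu_0-\mu_1)(w_0)+O(\eta T/C)\big].$$
For small $c$, this has norm at least $\kappa\eta T/(2C)$.

By Efron–Stein, the deviation $d_t$ of either chain from its deterministic path satisfies
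$$\mathbb E|d_{t+1}|^2\le(1+K\eta)^2\,\mathbb E|d_t|^2+K\eta^2/B.$$
So $\mathbb E|d_T|^2\le K\eta^2T/B$. By Chebyshev's inequality, $|d_T|>\kappa\eta T/(8C)$ has probability at most $KC^2/(BT)$. These are marginal estimates, so they hold under every coupling. ∎

**A family of encoders.** Take $p=\tau=1$. Each data point has two fixed views, a label, and a phase $\phi\in\{0,\pi/2,\pi,3\pi/2\}$. All combinations of label and phase are equally frequent. Let $\vartheta(w)=w+\frac12\sin w$. Let $L$ and $q$ be smooth with bounded derivatives, with $|L|\le1/8$ and $1/8\le q\le1/4$. We prescribe the following similarities:

- $s=-L(w)+\frac18\cos(\vartheta(w)+\phi)$ for the two views of one point;
- $q(w)$ for views of distinct points in the same class;
- $0$ for views from different classes.

They are realized by the unit vectors $\sqrt q\,e_y+\sqrt{1-q}\,v$. Here the $e_y$ are orthonormal. The two vectors $v$ of a data point lie in a plane reserved for that point, orthogonal to everything else, and have inner product $(s-q)/(1-q)$.

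Take the dataset size to be much larger than $TB^3$. With probability $1-o(1)$, no batch repeats a point, and then
$$
\begin{aligned}
\nabla\ell^{\rm NSCL}&=L'+\frac{\vartheta'}{8B}\sum_i\sin(\vartheta+\phi_i),\\
\nabla\ell^{\rm CL}-\nabla\ell^{\rm NSCL}&=\frac{q'}B\sum_i\frac{n_ie^q}{n_ie^q+B-1-n_i},
\end{aligned}\tag{7}
$$
where $n_i$ counts the other samples in class $y_i$. It therefore suffices to analyze the chains defined by (7).

The first line has variance $a(w)/B$, where $a=\vartheta'^2/128\ge1/512$. The second line depends only on the labels, so it is independent of the first. Repeated points change the variance by $o(1/B)$. Thus Assumptions 1–2 hold on $\mathbb R$ with fixed constants.

*Proof of Theorem 2(b).* Take $L=0$ and $e^{q(w)}=\frac65+\frac1{20}\sin w$, and write $\sigma=\eta/\sqrt B$. The NSCL chain is a martingale, so
$$w_T^{\rm NSCL}-w_0=O_{\mathbb P}(\sigma\sqrt T)=o_{\mathbb P}(T/C).$$

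Put $u=-(e^q)'=-\frac1{20}\cos w$. By (7) and $1/C=o(\sigma^2)$, a CL increment from $w$ has mean $(\eta/C)(u(w)+o(1))$. Its second moment is $\sigma^2(a(w)+o(1))$, and its third absolute moment is $o(\sigma^2)$. All three estimates are uniform in $w$. Let
$$\bar u=\int_0^{2\pi}\frac ua\,dw\Big/\int_0^{2\pi}\frac1a\,dw.$$
Then $\bar u>0$, because $1/a$ is a decreasing function of $\cos w$.

Since $(u-\bar u)/a$ integrates to zero over a period, there is a smooth periodic $h$ with $ah''/2=u-\bar u$. Along the CL chain, Taylor's theorem gives
$$\mathbb E[h(w_{t+1})-h(w_t)\mid w_t]=\sigma^2\big(u(w_t)-\bar u+o(1)\big).$$
Sum over $t$. The increments of $h$ telescope to $O(1)$, and their martingale part is $O_{\mathbb P}(\sigma\sqrt T)$. Since $T\sigma^2\to\infty$, we get $T^{-1}\sum_{t<T}u(w_t)\to\bar u$ in probability. Therefore
$$w_T^{\rm CL}-w_0=(\eta T/C)\big(\bar u+o_{\mathbb P}(1)\big).$$
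Both estimates are marginal, so the conclusion holds under every coupling. ∎

*Proof of Theorem 3.* Put $Q(w)=2w^2-1$. Choose a smooth, compactly supported $L_0$ such that $w-L_0'(w)$ equals $Q(w)$ on $[-2,2]$ and $w-5$ on $[4,6]$. Set $\eta=8\|L_0\|_\infty$ and $L=L_0/\eta$. Choose $q$ constant on $[-2,2]$, with $q'\ne0$ on $[4,6]$. Let $w_0$ be uniform on $[4.5,5.5]$. Write $w_t$ for the NSCL run and $w_t+e_t$ for the CL run.

By (7), on $[-2,2]$ both runs apply the same random map $Q_t$. With probability $1-o(1)$, the seed has two properties:

- The noise term of each of the first $\log_2C$ updates has $C^2$ norm at most $B^{-1/3}$, by Hoeffding's inequality.
- The first batch contains $\Theta(B^2/C)$ same-class pairs, by Chebyshev's inequality.

Fix such a seed, so that only $w_0$ is random. Then $|e_1|\asymp1/C$, and $w_1$ has density at most $2$, supported in $[-0.6,0.6]$.

Let $\rho(w)=(1-w^2)^{-1/2}$, so that $\rho(Q(w))|Q'(w)|=2\rho(w)$. Put $\alpha=(\log C)^{-2}$ and $I=\{\alpha\le|w|\le1-\alpha^2\}$. On $I$, the map $Q_t$ is at most two-to-one, takes values in $(-1,1)$, and satisfies
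$$\rho(Q_t(w))|Q_t'(w)|=2\rho(w)\big(1+O(B^{-1/4})\big). \tag{8}$$
By change of variables and induction, the law of $w_t$ restricted to $\{w_1,\dots,w_{t-1}\in I\}$ has density at most $K\rho$ for all $t\le\log_2C$. The integral of $\rho$ over $(-1,1)\setminus I$ is $O(\alpha)$. So the run stays in $I$ during these steps with probability $1-O(\alpha\log C)=1-o(1)$.

Fix a small $\varepsilon>0$ and let $n=\lfloor\log_2(\varepsilon C)\rfloor$. By the density bound, with probability at least $1-K\sqrt\varepsilon-o(1)$ we also have
$$|w_t|\ge\sqrt{\varepsilon2^{t-n}}\quad(1\le t\le n),\qquad\rho(w_n)\le\varepsilon^{-1/2}.$$
Put $d_t=\rho(w_t)|e_t|\ge|e_t|$. While $d_t\le1$, Taylor's theorem and (8) give
$$d_{t+1}=2d_t\big(1+O(B^{-1/4}+d_t/|w_t|)\big).$$

If $d_s\le2^sd_1$ for all $s\le t$, where $t<n$, then the relative errors up to step $t$ sum to at most $K\sqrt\varepsilon+o(1)$. For small $\varepsilon$, induction therefore gives $2^{t-2}d_1\le d_t\le2^td_1\le1$ for all $1\le t\le n$. Hence
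$$|e_n|=d_n/\rho(w_n)\ge c\,\varepsilon^{3/2}.$$
Choosing $\varepsilon$ so that the total failure probability is below $0.1$ completes the proof. ∎
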